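# Approximating Least-Cost Influence on Tree-Like Networks: An ETH Threshold at Logarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-cost influence problem (LCIP) asks for the cheapest incentives that make a given fraction of a social network adopt a product. Günneç, Raghavan, and Zhang solved it on trees with equal influence and full adoption. For arbitrary $n$-node graphs, they ruled out the ratio $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. We study how far a network must be from a tree before the trivial ratio $n$ becomes essentially optimal. We show that (i) under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm attains ratio $n^{1-\epsilon}$ for any pathwidth bound $\omega(\log n)$, even on bipartite graphs of maximum degree three with equal influence and full adoption; (ii) for treewidth $O(\log n)$, ratio $O(n^{199/200})$ is attainable in polynomial time; and (iii) for treewidth $w$ with $\log^2 n\le w\le 2^{\sqrt{\log n}}$, ratio $n^{1-\Omega(1/\log w)}$ is attainable, whereas $n^{1-100\log\log w/\log w}$ is not, under randomized ETH. The algorithms allow unequal influence and any adoption rate.

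**Keywords:** social networks • influence maximization • treewidth • hardness of approximation • monotone circuits

## 1. Introduction

A firm that launches a product can offer discounts to some customers and rely on word of mouth to reach the others. Günneç et al. (2020) studied the problem of choosing these discounts at minimum total cost. They obtained a linear-time algorithm for trees, under equal influence and full adoption, and an inapproximability theorem for arbitrary graphs.

One reason for their interest in trees is the evidence that social networks are tree-like at a large scale (Adcock et al. 2013). It is therefore natural to ask how much approximate tree structure helps. We measure this structure by treewidth and show that, under ETH, a polynomial improvement on the trivial approximation ratio is possible up to logarithmic treewidth and no further.

### 1.1. Problem Definition

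An instance consists of an undirected graph $G=(V,E)$ with $n$ nodes, thresholds $b_i$, influence factors $d_{ij}$, and a rate $\alpha\in(0,1]$. Thresholds and influence factors are nonnegative integers, and $d_{ij}=0$ when $i$ and $j$ are not adjacent.

Given payments $p_i\ge0$, all nodes start inactive. Node $i$ becomes permanently active once

$$p_i+\sum_{j\text{ active}}d_{ij}\ \ge\ b_i .$$

The LCIP minimizes $\sum_i p_i$ subject to at least $\alpha n$ nodes eventually being active. We write OPT for the minimum. An instance has *equal influence* if $d_{ij}=d_i$ for all neighbors $j$ of $i$. The value $d_i$ may vary with $i$.

Equivalently, we choose an ordered set $F\subseteq V$ with $|F|\ge\alpha n$ so as to minimize

$$\sum_{i\in F}\max\Big\{0,\ b_i-\sum_{j\in F,\ j\text{ before }i}d_{ij}\Big\}.\tag{1}$$

In particular, OPT is an integer. Ratio $n$ is trivial: pay every node the smallest common amount that is feasible.

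A *tree decomposition* of $G$ is a tree of node sets, called bags, in which every edge lies in a bag and the bags containing any given node form a nonempty subtree. Its width is the largest bag size minus one. *Treewidth* is the minimum width, and *pathwidth* is the minimum when the tree must be a path. Hardness for a pathwidth bound thus implies hardness for the same treewidth bound.

ETH states that, for some $\delta_0>0$, 3-SAT on $s$ variables cannot be solved in time $O(2^{\delta_0s})$ (Impagliazzo and Paturi 2001). Randomized ETH says the same of bounded-error algorithms. Logarithms are in base two, and $[L]=\{1,\dots,L\}$.

### 1.2. Related Literature

Chen (2009) proved that target set selection (TSS), in which every seed has unit cost, cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Cordasco et al. (2015) and Günneç et al. (2020, theorem 2) carried this bound over to partial incentives. Charikar et al. (2016) obtained the factor $n^{1/2-\epsilon}$ for TSS under a conjecture on planted dense subgraphs. These results do not restrict the treewidth. Como et al. (2026) recently gave bounds for the LCIP and exact solutions on special networks.

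For treewidth $w$, Ben-Zwi et al. (2011) solved TSS in time $n^{O(w)}$ and gave a conditional lower bound of $n^{\Omega(\sqrt w)}$. Ehard and Rautenbach (2019) extended both results to partial incentives with all influence factors equal to one. They also gave a $(w+1)$-approximation for TSS, which Chu and Lin (2023) refined into a trade-off between time and ratio. TSS therefore has a polylogarithmic approximation on graphs of polylogarithmic treewidth. We show that the LCIP behaves very differently as soon as $d_i$ may take two values.

Our reduction borrows several ideas. Umans (1999) used dispersers to create polynomial gaps for minimization problems. Our codes play a similar role and are list-recoverable in the sense of Guruswami and Indyk (2001). Marx (2013) used perfect hashing inside monotone circuits to prove inapproximability. Amplifying a gap by composition appears in Alekhnovich et al. (2001), and one-way edge gadgets appear in Chen (2009).

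### 1.3. Our Contributions

In Section 2, we raise the inapproximability factor of Günneç et al. (2020) to $n^{1-\epsilon}$ while restricting the graph to maximum degree three and barely superlogarithmic pathwidth. The main new step is a recursion in which every call inherits the partial witness collected by its callers (Lemma 3). Ordinary $t$-fold composition pays $m^t$ for a witness of $m$ symbols, whereas this recursion pays at most $\binom{m+t}{t}$.

We assume ETH, which is stronger than the hypothesis of Günneç et al. NP-hardness cannot be expected here, since bounded-degree instances of polylogarithmic treewidth can be solved in quasi-polynomial time (Proposition 1).

In Section 3, we give a recursive approximation algorithm for the general LCIP. It shows that the bound $\omega(\log n)$ cannot be lowered to $O(\log n)$. For $\log^2n\le w\le2^{\sqrt{\log n}}$, its saving in the exponent of $n$ is optimal up to a factor $O(\log\log w)$, under randomized ETH.

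## 2. Problem Complexity

Call an instance *restricted* if its graph is bipartite with maximum degree three, it has equal influence, and its data are at most $2n$. All our lower bounds hold for restricted instances and every fixed $\alpha\in(0,1]$. Table 1 collects the results.

**Table 1.** Polynomial-time approximation ratios by treewidth $w$

| Treewidth | Attainable | Not attainable |
|---|---|---|
| $O(\log n/\log\log n)$, bounded degree | $1$ | |
| $O(\log n)$ | $O(n^{199/200})$ | |
| Any bound $\omega(\log n)$ | $O(n^{1-c/\log w})$ | $n^{1-\epsilon}$ (ETH) |
| $\log^2n\le w\le2^{\sqrt{\log n}}$ | $O(n^{1-c/\log w})$ | $n^{1-100\log\log w/\log w}$ (randomized ETH) |

We reduce 3-SAT to a problem about programs and then turn programs into networks. A *program* is a fixed sequence of instructions on one-bit registers, two of which hold the constants 0 and 1. An instruction writes into a register the AND, OR, or NOT of earlier register contents, or loads a fresh input variable. The program *accepts* if a designated register ends with value 1. It is *monotone* if it has no NOT. Its *length* is the number of instructions, and its *width* is the number of registers. The *weight* of an input is its number of ones. All loops and recursive calls below are unrolled.

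### 2.1. Codes and a Monotone Checker

Let $s=aB$, and view an $s$-bit string as $B$ blocks of $a$ bits. Let $L$ be a power of two with $2\le L\le2^s$. A *code* is a map

$$C=(C_1,\dots,C_m):\{0,1\}^s\to[L]^m,$$

together with indices $m_1\le\dots\le m_B=m$, such that $C_g$ depends only on the first $i$ blocks whenever $g\le m_i$.

Given lists $Y_1,\dots,Y_m\subseteq[L]$, a string $u$ of $i\ge1$ blocks *survives* if $C_g(u)\in Y_g$ for all $g\le m_i$. A list is *small* if it has at most $L/2$ elements. The code is *$K$-recoverable* if, whenever all lists are small, at most $K$ strings survive in total over all lengths.

**Lemma 1.** *The following $K$-recoverable codes can be constructed.*

*(a) A code with $m=3s$ and $K=B(2L)^B$, deterministically in time $2^{O(aL)}s^{O(1)}$.*

*(b) A code with $m=3sB$ and $K=2LB$, in randomized time $(sL)^{O(1)}$ with failure probability at most $2^{-sL}$.*

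*In both cases, each $C_g$ has a program of length $2^a(sL)^{O(1)}$ and width $O(s)$.*

**Proof.** Consider a random map $\Gamma:\{0,1\}^h\to[L]^{3h}$. Suppose that its coordinate functions are independent, and that each takes uniform, $2L$-wise independent values.

For each set $U$ of $2L$ strings and each choice of $3h$ lists of size $L/2$, define a bad event: $\Gamma_g(u)\in Y_g$ for all $u\in U$ and all $g$. There are at most $2^{2hL}2^{3hL}$ such events, each of probability $2^{-6hL}$. The expected number that occur is therefore at most $2^{-hL}$. If none occurs, then any small lists are consistent with fewer than $2L$ strings.

For (a), take $h=a$ and fully independent values. Fix the table of $\Gamma$ one entry at a time, never increasing the conditional expected number of bad events. This takes time $2^{O(aL)}$ and avoids all of them. Apply $\Gamma$ to each block separately. At most $(2L)^i$ strings of $i$ blocks survive, and each symbol is computed by table lookup.

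For (b), take $h=s$. Let $\Gamma_g(u)$ consist of the first $\log L$ bits of the value at $u$ of a random polynomial of degree less than $2L$ over $\mathbb F_{2^s}$. The field can be constructed in polynomial time (Shoup 1990). Apply $\Gamma$ to each of the $B$ block prefixes, padded with zeros, and concatenate the results. Fewer than $2L$ strings of each length survive. Horner's rule evaluates a symbol in width $O(s)$. ∎

Fix one of these codes and a 3-CNF formula $\varphi$ on $s$ variables, without repeated clauses. We store the lists as characteristic vectors in $mL$ registers.

**Lemma 2.** *There is a monotone program* CHECK *that reads the lists without changing them, has length $2^{O(a)}(sKL)^{O(1)}$, uses $O(K^2s)$ further registers, and has the following properties.*

*(a) It accepts if some satisfying assignment $x$ has $C_g(x)\in Y_g$ for all $g$.*

*(b) It rejects if $\varphi$ is unsatisfiable and all lists are small.*

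*The program can be constructed in time polynomial in the length bound.*

**Proof.** Represent a bit $z$ by the pair $(z,1-z)$. By De Morgan's laws, any program becomes a monotone program on such pairs, with a constant-factor increase in length and width. We write $[\![\,\cdot\,]\!]$ for a predicate evaluated in this way.

A *slot* consists of a flag and $s$ pairs of registers. It *holds* $u$ if its flag is 1, its first $|u|$ pairs represent $u$, and its other registers are 0. It *covers* $u$ if its contents are coordinatewise at least those of a slot holding $u$. It is *empty* if all its registers are 0.

We use the following result of Fredman et al. (1984). For any set of at most $K$ integers in $[0,2^s)$, there are a prime $p\le(sK)^{O(1)}$ and an integer $1\le z<p$ such that

$$\eta(u)=(zu\bmod p)\bmod K^2$$

is injective on the set. There are $(sK)^{O(1)}$ functions of this form. Each can be evaluated by repeated modular addition, in polynomial length and width $O(s+\log K)$.

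For each $\eta$ in turn, CHECK builds tables $T_0,\dots,T_B$. Table $T_0$ is one slot holding the string of length zero. For $i\ge1$, table $T_i$ starts with $K^2$ empty slots. For every slot $X$ of $T_{i-1}$, every block $v\in\{0,1\}^a$, and every slot number $q$ of $T_i$, do the following.

1. Copy $X$ into a scratch slot $u$, and write the pairs representing $v$ into block $i$.
2. Compute
$$\gamma=\operatorname{flag}(X)\wedge[\![\eta(u)=q]\!]\wedge\bigwedge_{g\le m_i}\ \bigvee_{\ell\in[L]}\big([\![C_g(u)=\ell]\!]\wedge(\ell\in Y_g)\big).$$
3. AND each register of $u$ with $\gamma$, and OR the result into slot $q$ of $T_i$.

The function $\eta$ *passes* if some slot $u$ of $T_B$ has $\operatorname{flag}(u)\wedge[\![\varphi(u)]\!]=1$. CHECK accepts if every $\eta$ passes. Only two tables are needed at a time, and $m\le3s^2$, so the length and width are as claimed.

For (a), fix any $\eta$, and let $x^i$ be the first $i$ blocks of $x$. By induction and monotonicity, slot $\eta(x^i)$ of $T_i$ covers $x^i$. Hence $\eta$ passes.

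For (b), choose $\eta$ injective on the integer values of the surviving strings. We claim that, for $i\ge1$, each slot $q$ of $T_i$ is empty or holds a surviving string of $i$ blocks with hash value $q$. An empty slot $X$ contributes nothing. If $X$ holds a string, then all predicates are evaluated correctly, so only surviving extensions with hash value $q$ are written into slot $q$. There is at most one such string, and the claim follows by induction. Since $\varphi$ is unsatisfiable, $\eta$ does not pass. ∎

### 2.2. Amplification with Inherited Lists

Algorithm 1 fills the lists one after another. Each list is computed by recursive calls that may use all the earlier lists for free.

**Algorithm 1** (AMPLIFY$(j,i)$)

1. If $j=0$, load and return a fresh input variable.
2. For $g=i+1,\dots,m$:
   - For each $\ell\in[L]$, make a new call AMPLIFY$(j-1,g-1)$ and store its result in position $\ell$ of buffer $j$.
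   - Copy buffer $j$ into $Y_g$.
3. Return CHECK$(Y_1,\dots,Y_m)$.

All calls share the list registers. A call AMPLIFY$(j,i)$ changes neither $Y_1,\dots,Y_i$ nor the buffers numbered above $j$. Thus it preserves everything that its callers have computed so far.

**Lemma 3.** *Let $t\ge1$, $k=\binom{m+t}{t}$, and $M=(L/2)^t$. Then* AMPLIFY$(t,0)$ *is a monotone program of length at most $L^t\,k\,2^{O(a)}(sKL)^{O(1)}$ and width $O(K^2s+(m+t)L)$. If $\varphi$ is satisfiable, it accepts an input of weight at most $k$. Otherwise, it accepts no input of weight less than $M$.*

**Proof.** A call at depth $h$ is identified by the loop values $(g_1,\ell_1),\dots,(g_h,\ell_h)$ that lead to it, and these satisfy $g_1\le\dots\le g_h$. There are $L^h\binom{m+h-1}{h}\le L^hk$ such calls, hence at most $2L^tk$ calls in all. This gives the length. The lists, the $t$ buffers, and one workspace for CHECK give the width.

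Suppose that $x$ satisfies $\varphi$. Say that a call is *correct* if every pair $(g,\ell)$ leading to it has $\ell=C_g(x)$. Set to 1 exactly the variables loaded by correct calls at depth $t$. There are at most $k$ of them.

We show by induction on $j$ that a correct call AMPLIFY$(j,i)$ returns 1 if it starts with $C_g(x)\in Y_g$ for all $g\le i$. This is clear for $j=0$. For $j\ge1$, consider $g=i+1,\dots,m$ in order. The subcall with $\ell=C_g(x)$ meets the induction hypothesis and returns 1, so $C_g(x)$ enters $Y_g$. Lemma 2(a) then applies. In particular, AMPLIFY$(t,0)$ accepts.

Now suppose that $\varphi$ is unsatisfiable. We show that if AMPLIFY$(j,i)$ starts with $Y_1,\dots,Y_i$ small and returns 1, then at least $(L/2)^j$ of the variables loaded during the call equal 1. This is again clear for $j=0$.

For $j\ge1$, Lemma 2(b) shows that some list is not small at step 3. Let $Y_g$ be the first such list, so that $g>i$. The $L$ subcalls that produced $Y_g$ all started with $Y_1,\dots,Y_{g-1}$ small, and more than $L/2$ of them returned 1. They load disjoint sets of variables, so the induction hypothesis gives the bound. Taking $(j,i)=(t,0)$ completes the proof. ∎

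### 2.3. From Programs to Networks

**Lemma 4.** *There is an absolute constant $c_1$ with the following property. Take a monotone program of length $\sigma\ge1$ and width $\rho$, an integer $n\ge c_1\sigma/\alpha$, and an integer $1\le M\le n$. In time polynomial in $n$, we can construct a restricted instance with exactly $n$ nodes and pathwidth at most $\rho+O(1)$ such that:*

*(a) if the program accepts an input of weight $k$, then $\mathrm{OPT}\le k+1$;*

*(b) if it accepts no input of weight less than $M$, then $\mathrm{OPT}\ge M$.*

**Proof.** We first build a digraph $D$, keeping a current *holder* node for each register.

- Each of the two constants and each loaded variable creates a *source*, which becomes the holder of its register.
- An AND or OR instruction creates a *gate*. For each operand in turn, it also creates a *copy* node, with an arc from the operand's holder and an arc to the gate. The copy becomes that operand's holder. The gate then becomes the holder of the destination register.
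- Each source receives an arc from its own *return* node. A directed path starts at the final holder of the output register and visits the return nodes in reverse order of creation.

AND gates have *demand* two, and all other nodes of $D$ have demand one.

To obtain $G$, replace every arc $(u,v)$ by four new nodes $x,y,y',z$ and the edges

$$ux,\quad xy,\quad xy',\quad yz,\quad y'z,\quad zv.$$

Node $z$ has demand two, and $x,y,y'$ have demand one. The graph now has fewer than $c_1\sigma\le\alpha n$ nodes, for a suitable $c_1$. Bring the total to $n$ by attaching an undirected path of demand-one nodes to the end of the return path.

The sources of the variables and of the constant 1 are *cheap*, with $b_i=d_i=1$. Every other node has $d_i=M$ and a threshold of $M$ times its demand.

All degrees are at most three. The graph is bipartite: put the nodes of $D$ and the nodes $y,y'$ on one side, and alternate along the attached path.

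For a path decomposition, begin with the attached path and then use one bag for each constant and each instruction. This bag contains the holders just before the step, the most recent earlier return node, the nodes created in the step, and the gadgets of all arcs whose later-created endpoint is among those nodes. One final bag covers the arc from the output to the return path. Each bag has at most $\rho+O(1)$ nodes.

For (a), pay one unit to the constant 1 and to each variable that equals 1 in the accepted input. Activity passes forward through each gadget, so all program nodes of value 1 become active, including the output. The return path then activates every source and the attached path. All remaining nodes follow in program order.

For (b), consider payments of total less than $M$. Give a variable the value 1 exactly when its source is paid at least one unit. This input has weight less than $M$, so the program rejects it. Let $F$ consist of the sources, copies, and gates of value 1, together with the gadgets on the arcs leaving them.

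Every node outside $F$ has fewer neighbors in $F$ than its demand. For nodes of $D$, this follows from the program values and the fact that the output is 0. In a gadget outside $F$, only $z$ can have a neighbor in $F$, and it has at most one. The attached path has no neighbor in $F$.

Moreover, each node $i\notin F$ is paid less than $d_i$. Hence no node can be the first outside $F$ to become active. Since $|F|<\alpha n$, the payments are infeasible. ∎

### 2.4. Inapproximability

**Theorem 1.** *Fix $\epsilon\in(0,1)$, $\alpha\in(0,1]$, and a function $w(n)=\omega(\log n)$. Under ETH, no polynomial-time algorithm approximates the LCIP within $n^{1-\epsilon}$ on restricted instances of pathwidth at most $w(n)$.*

**Proof.** Suppose that such an algorithm exists. Fix $\delta\in(0,1)$ and a large constant power of two $L$, depending on $\epsilon$ and $\delta$. Given a formula with $s_0$ variables, where $s_0$ is large, set

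$$\lambda=\lceil\delta s_0\rceil,\quad n=2^\lambda,\quad a=\lceil\lambda/L\rceil,\quad B=\lceil s_0/a\rceil,\quad t=\Big\lfloor\frac{(1-\epsilon/3)\lambda}{\log L}\Big\rfloor .$$

Pad the formula to $s=aB\le2\lambda/\delta$ variables, and use the code of Lemma 1(a). Since $B\le L/\delta+1$, the value $K$ is bounded by a constant. Also, $m\le6\lambda/\delta$ and $t\ge\lambda/(2\log L)$. Therefore,

$$\log k\le t\log\frac{3(m+t)}{t}\le\frac{\lambda}{\log L}\,\log\Big(3+\frac{36\log L}{\delta}\Big).$$

If $L$ is large enough, each of $k$, $2^t$, and the factor $2^{O(a)}(sKL)^{O(1)}$ of Lemma 3 is at most $n^{\epsilon/10}$ for all large $s_0$. The program then has length at most $n^{1-\epsilon/3+\epsilon/5}=o(n)$, so Lemma 4 applies. The resulting pathwidth is $O(\log n)$, with a constant depending on $L$ and $\delta$. It is thus at most $w(n)$ for large $n$.

If the formula is satisfiable, then $\mathrm{OPT}\le2n^{\epsilon/10}$, and the algorithm returns a solution of cost at most $2n^{1-9\epsilon/10}$. Otherwise,

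$$\mathrm{OPT}\ge(L/2)^t\ge n^{1-\epsilon/3-\epsilon/10}/L\ge n^{1-\epsilon/2}.$$

The algorithm therefore decides satisfiability. Since $aL\le\lambda+L$, the total time is $n^{O(1)}=2^{O(\delta s_0)}$, where the constant in the exponent does not depend on $\delta$. Taking $\delta$ small contradicts ETH. ∎

For larger widths, we can let $L$ grow.

**Theorem 2.** *Fix $\alpha\in(0,1]$. Let $w=w(n)$ be computable in time polynomial in $n$, with $\log^2n\le w\le2^{\sqrt{\log n}}$ for large $n$. Under randomized ETH, no polynomial-time algorithm approximates the LCIP within $n^{1-100\log\log w/\log w}$ on restricted instances of pathwidth at most $w$.*

**Proof.** Define $\delta,s_0,\lambda,n$ as before. All estimates are for fixed $\delta$ and large $s_0$. Let $L$ be the largest power of two not exceeding $w^{1/6}$, and set

$$a=\lceil\lambda/\log L\rceil,\qquad B=\lceil s_0/a\rceil\le\delta^{-1}\log L+1,\qquad s=aB\le 2\lambda/\delta .$$

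Use the code of Lemma 1(b), so that $m=3aB^2$ and $K=2LB$. For every $t\le a$,

$$k\le\binom{m+a}{a}\le(3+9B^2)^a\le(\log L)^{3a}.$$

The upper bound on $w$ gives $L\le2^a$, and the lower bound gives $s,K\le L^4$. Hence $2^{O(a)}(sKL)^{O(1)}=2^{O(a)}$.

Put $R=(\log L)^{4a}$, and let $t$ be the largest integer with $L^tR\le n$. Then $1\le t\le a$, and the program length $\sigma$ satisfies $c_1\sigma/\alpha\le L^tR\le n$. Lemma 4 yields an instance of pathwidth

$$O(L^2B^2s)=O(w^{5/6}\log^2w)\le w .$$

If the formula is satisfiable, then $\mathrm{OPT}\le k+1<R$. Otherwise, unless the construction of the code failed,

$$\mathrm{OPT}\ge(L/2)^t\ge\frac{n}{RL2^a}\ge\frac n{R^2}.$$

Ratio $n/R^3$ thus suffices to distinguish the two cases. Finally,

$$\log R^3=12a\log\log L\le(72+o(1))\,\frac{\lambda\log\log w}{\log w},$$

so the ratio in the theorem is at most $n/R^3$. An algorithm attaining it would solve 3-SAT with bounded error in time $2^{O(\delta s_0)}$ for every $\delta>0$. ∎

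## 3. LCIP on Tree-Like Networks

We now allow arbitrary degrees, unequal influence, and any $\alpha$. The algorithm makes a small payment to every node, after which only a few nodes need more. It locates a sufficient set of such nodes by recursion over a tree decomposition.

### 3.1. Decomposition into Regions

Suppose that we have a rooted tree decomposition of polynomial size, with bags of size at most $W$, where $W\ge2$. By duplicating bags, we may assume that each has at most two children.

A *region* is a connected set $R$ of bags such that at most one bag outside $R$ has its parent in $R$. That bag, if present, is the *exit*. Let $P(R)$ be the set of nodes all of whose bags lie in $R$. Let $\partial R$ be the set of nodes outside $P(R)$ that have a neighbor in $P(R)$.

A node of $\partial R$ has bags both inside and outside $R$. It therefore lies in the exit or in the parent of the top bag of $R$, so $|\partial R|\le2W$. The next lemma is a standard marking argument.

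**Lemma 5.** *For a region $R$ and an integer $L\ge2$, we can find in polynomial time at most $5L$ disjoint regions $R_j\subseteq R$ such that $|P(R_j)|\le|P(R)|/L$ and the set $Z=P(R)\setminus\bigcup_jP(R_j)$ has at most $2LW$ nodes. Moreover, $\partial R_j\subseteq Z\cup\partial R$.*

**Proof.** Charge each node of $P(R)$ to its highest bag. Working upward through $R$, mark a bag whenever the remaining charge in its subtree exceeds $|P(R)|/L$, and discard that charge. Fewer than $L$ bags are marked.

Next, close the set consisting of the marked bags and the exit under lowest common ancestors, and mark the added bags. These lie in $R$, and at most $2L$ bags are now marked.

Let the $R_j$ be the components of $R$ after the marked bags are removed. There are at most $4L+1$ of them, each with charge at most $|P(R)|/L$. A component with two exits would contain their lowest common ancestor, which is marked. Hence each component is a region.

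Every node of $Z$ lies in a marked bag, which bounds $|Z|$. No edge joins distinct sets $P(R_j)$, because its ends would have to share a bag. This gives the last assertion. ∎

### 3.2. Recursive Algorithm

Choose an integer $r$ with $2\le r\le W$, and put

$$Q=20W^3,\qquad L=Q^4,\qquad q_0=\big\lfloor\tfrac18\log_Ln\big\rfloor .$$

Starting from the whole tree, apply Lemma 5 repeatedly until $|P(R)|\le1$. This produces polynomially many regions, nested to depth at most $\lceil\log_Ln\rceil$.

We first test whether $\mathrm{OPT}=0$. If not, we try every power of two $\beta$ between $1$ and $2\sum_i b_i$ and keep the cheapest feasible result. It suffices to analyze a value with $\mathrm{OPT}\le\beta\le2\,\mathrm{OPT}$. Every node is paid $\theta=\beta/r^{q_0}$, and the nodes of a selected set $S$ receive an additional $\beta$.

For $A\subseteq\partial R$ and $S\subseteq P(R)$, consider the process with these payments in which $A$ is active from the start and all other nodes outside $P(R)$ are held inactive. Let $F(R,A,S)$ be the set of nodes of $P(R)$ that become active. This set is monotone in $A$ and in $S$.

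An *objective* of $R$ is a function on subsets of $P(R)$ of one of two kinds: the count $v(X)=|X|$, or the influence $v(X)=\sum_{i\in X}d_{zi}$ on some $z\in\partial R$. A region has at most $2W+1$ objectives. The restriction of an objective of $R$ to $P(R_j)$ is either zero or an objective of $R_j$.

**Algorithm 2** (SELECT$(R,A,v,q)$)

1. If $q=0$, return $\emptyset$. Otherwise, if $|P(R)|\le1$, return $P(R)$.
2. For each set $H$ of fewer than $r$ subregions of $R$, compute a candidate $S$ as follows.
   - Set $S=Z$. Put $q_j=q$ if $R_j\in H$, and $q_j=q-1$ otherwise.
   - While some $R_j$ has not been processed, for this $H$, with its current set $A_j=\partial R_j\cap(A\cup F(R,A,S))$, process it: keeping $A_j$ fixed, add SELECT$(R_j,A_j,v',q_j)$ to $S$ for every objective $v'$ of $R_j$.
3. Return a candidate that maximizes $v(F(R,A,S))$.

For fixed $H$, each set $A_j$ only grows. Each subregion therefore receives at most $(2W+1)^2\le9W^2$ calls per candidate.

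**Claim 1.** *The returned set $S$ satisfies $v(F(R,A,S))\ge v(F(R,A,S^*))$ for every $S^*\subseteq P(R)$ with $|S^*|<r^q$.*

**Proof.** We use induction over the regions. The cases in step 1 are immediate. Otherwise, write $P_j=P(R_j)$, and let $H$ consist of the subregions with $|S^*\cap P_j|\ge r^{q-1}$. Then $|H|<r$, and $|S^*\cap P_j|<r^{q_j}$ for all $j$.

Take the final sets $S$ and $A_j$ computed for this $H$, and put

$$F=F(R,A,S),\qquad X_j=F(R_j,A_j,S^*\cap P_j).$$

Subregion $R_j$ was processed with this $A_j$. By the induction hypothesis and monotonicity,

$$v'(X_j)\le v'(F\cap P_j)\quad\text{for every objective }v'\text{ of }R_j.\tag{2}$$

Now run the process for $S^*$, and suppose that $z$ is a first node of $Z\setminus F$ to become active. Before that time, the active nodes of $\partial R_j$ lie in $A_j$, so the active nodes of $P_j$ lie in $X_j$.

By (2), the set $F\cap P_j$ exerts at least as much influence on $z$ as those nodes do. The earlier active nodes of $Z$ belong to $F$. Finally, $z\in S$, so $z$ is paid at least as much under $S$ as under $S^*$. It follows that $z\in F$, a contradiction.

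Thus $F(R,A,S^*)\subseteq(F\cap Z)\cup\bigcup_jX_j$. Applying (2) to the restrictions of $v$ and summing proves the claim. ∎

**Claim 2.** *If $|P(R)|\le L^h$, the returned set has at most $Q^h(5L)^q$ nodes.*

**Proof.** The cases in step 1 are immediate. Otherwise $h,q\ge1$, and induction bounds the size of any candidate by

$$2LW+9W^2\big(r\,Q^{h-1}(5L)^q+5L\,Q^{h-1}(5L)^{q-1}\big).$$

Since $r+1\le2W$, this is at most $(2W^3+18W^3)\,Q^{h-1}(5L)^q=Q^h(5L)^q$. ∎

**Lemma 6.** *Calling* SELECT *on the whole tree, with $A=\emptyset$, the count objective, and $q=q_0$, gives feasible payments of cost at most $4(n/r^{q_0})\,\mathrm{OPT}$.*

**Proof.** Let $S^*$ be the set of nodes that receive more than $\theta$ in an optimal solution. Since $\mathrm{OPT}\le\beta=r^{q_0}\theta$, we have $|S^*|<r^{q_0}$. Selecting $S^*$ pays every node at least its optimal payment and is therefore feasible. By Claim 1, the returned set $S$ is feasible as well.

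If $q_0=0$, then $S=\emptyset$. Otherwise $L\le n^{1/8}$, and Claim 2 gives

$$|S|\le Q\,n^{1/4}L^{2q_0}\le n^{3/4}\le n/r^{q_0}.$$

In either case, the cost is $n\theta+\beta|S|\le2n\beta/r^{q_0}$. ∎

**Theorem 3.** *There are a constant $c>0$ and a polynomial-time algorithm that approximates every LCIP instance within $O(n^{1-c/\log(w+2)})$, where $w$ is the treewidth of the instance.*

**Proof.** Feige et al. (2008) compute in polynomial time a tree decomposition of width $O(w\sqrt{\log(w+2)})$. Hence we may take $\log L=O(\log(w+2))$. With $r=2$, Lemma 6 gives a ratio of at most $8n^{1-1/(8\log L)}$.

If $q_0=0$, there is no recursion. Otherwise $L\le n^{1/8}$, and each call makes at most $(5L+1)\cdot5L\cdot9W^2\le L^3$ further calls. The depth is at most $\lceil\log_Ln\rceil$, so there are $O((nL)^3)=O(n^4)$ calls, each doing polynomial work. ∎

**Theorem 4.** *For every constant $\kappa$, the LCIP on graphs of treewidth at most $\kappa\log n$ has a polynomial-time $O(n^{199/200})$-approximation.*

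**Proof.** A decomposition of width $O(w)$ can be found in time $2^{O(w)}n^{O(1)}$ (Robertson and Seymour 1995). We may therefore take $W=\Theta(\log n)$ with $W\ge\log n$, and $r=\lceil\sqrt{\log n}\rceil$.

Store the result of every call to SELECT. There are at most $2^{2W}n^{O(1)}=n^{O(1)}$ distinct argument tuples. Each requires at most $r(5L)^r=n^{o(1)}$ candidates, so the running time is polynomial.

Since $\log r/\log L\to1/24$, we have $r^{q_0}=n^{1/192-o(1)}$. Lemma 6 gives the ratio. ∎

### 3.3. Exact Solution for Bounded Degree

For comparison with Theorem 1, we record a routine variant of the dynamic programs of Ben-Zwi et al. (2011) and Ehard and Rautenbach (2019).

**Proposition 1.** *On graphs of bounded degree and treewidth $w$, the LCIP can be solved in time $(w+2)^{O(w)}$ times a polynomial in the input size. This is polynomial when $w=O(\log n/\log\log n)$.*

**Proof.** Compute a decomposition of width $O(w)$, and add to each bag all neighbors of its nodes. The result is a decomposition of width $O(w)$ in which every closed neighborhood lies in some bag. Assign each node to one bag containing its closed neighborhood.

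A state of a bag is an ordered subset of it, describing which nodes are active and in what order. Adjacent bags must agree on their intersection. Any consistent choice of states extends to one ordered subset of $V$: add the bags from the root downward, using the fact that two linear orders that agree on their common elements have a common extension.

The state of a bag determines the terms of (1) for its assigned nodes. We can thus minimize (1) bottom-up, indexing each table by the state and by the number of active nodes assigned within the subtree. ∎

## 4. Conclusions

Under ETH, logarithmic treewidth is the point at which the LCIP stops admitting a polynomial improvement on the trivial ratio. For bounded degree, the change is abrupt. The problem is exactly solvable in polynomial time at width $O(\log n/\log\log n)$, yet it has no $n^{1-\epsilon}$-approximation at any width bound $\omega(\log n)$.

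Two gaps remain. Theorems 2 and 3 differ by a factor of order $\log\log w$ in the saving in the exponent, and Theorem 2 relies on a randomized code. In addition, we have not determined the best ratio at width $\Theta(\log n)$, where the exponent $199/200$ is not optimized.
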